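# Linear-Size Constrained Zonotopes Approximate the Backward Reachable Sets of Minor-Free Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained zonotopes give fast under-approximations of backward reachable sets, but the existing polynomial-time algorithms cannot be tuned to a prescribed accuracy. This paper gives an approximation scheme for linear networks of arbitrary dimension over arbitrary horizons. We assume convex polytopic constraints, subsystems of bounded size, bounded row sums after normalization, and an interconnection graph that excludes a fixed minor. Node degrees are unrestricted, and a dense coupling of bounded rank and norm may be added. For every fixed $\varepsilon>0$, we compute in polynomial time a constrained zonotope that lies in the backward reachable set. It contains every state from which some feedback law withstands an extra disturbance of size $\varepsilon$ in each coordinate. Its size is linear in the number of subsystems and independent of the horizon, and a safe input is found by linear programming. A halfspace representation with the same guarantee can need exponential size, even on a star. Unless P = NP, the class of all graphs is the only minor-closed class without such a scheme. Our constants are of tower type in $1/\varepsilon$, so the result concerns complexity and is not yet a practical algorithm.

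## I. Introduction

*1) Backward Reachability Analysis:* The backward reachable set (BRS) consists of the states from which a controller can meet the state constraints and reach a target, whatever the disturbance does [2]. For a linear system, each step of its computation uses a Minkowski difference, a projection and an intersection. These operations alternate because the controller reacts to past disturbances.

*2) Minkowski Difference of Constrained Zonotopes:* Constrained zonotopes [3], [4] make projection and intersection easy. Yang, Zhang, Jeannin and Ozay [1] showed that their exact Minkowski difference cannot be computed in polynomial time unless P = NP. They gave an efficient under-approximation, which is exact when the minuend's representation is built from its possibly exponential list of facets. They left open the trade-off between size and accuracy.

Later algorithms are faster [5] or treat continuous time [6], but do not reach a prescribed accuracy for the closed-loop problem. For the related zonotope containment problem, the known approximation factors grow with the problem size [7], [8]. We ask for which high-dimensional systems a small constrained zonotope can be made as accurate as desired.

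*3) Network Structure:* Large systems are often decomposed into subsystems, whose sets are then combined [9]–[12]. This is natural when each subsystem has few neighbors. Shared actuators, common disturbances and aggregate limits, however, create hubs of large degree. One hub is enough to defeat every description by constraints on small groups of subsystems (Example 2). The latent variables of a constrained zonotope overcome this obstacle.

*4) Graph Algorithms:* Our proof borrows several ideas. Deleting a small fraction of a graph to simplify it is Baker's technique [13]. We use its extensions in [14]–[16], which also underlie approximation schemes for constraint satisfaction [17]. Bienstock and Muñoz [18] gave approximate linear programming formulations for problems of bounded treewidth, without an adversary. Counting types of subtrees is a standard tool in logic [19]; see [20] for approximate quantitative queries and [21] for polyhedral formulations. These results do not cover a control game with continuous moves, weighted sums of unbounded arity and an unbounded number of alternations.

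*5) Contributions:* Under Assumption 1 below, we prove the following.

*i)* On graphs excluding a fixed minor, a bounded number of nested Minkowski differences and projections can be approximated, to any fixed margin, by a constrained zonotope of linear size (Theorem 1, Proposition 5).

*ii)* The same holds for BRSs of every horizon, with a size that does not grow with the horizon. The computed sets are recursively feasible (Theorem 2). This covers trees, planar graphs and graphs of bounded treewidth, with arbitrary degrees.

*iii)* Unless P = NP, the margin cannot be dropped, even on stars, and the graph hypothesis is optimal among minor-closed classes (Proposition 1, Corollary 2).

## II. Notations & Preliminaries

We write $\mathbb B^n=[-1,1]^n$ and omit $n$ when it is clear. The Minkowski sum is $\oplus$, and $\mathcal P\ominus\mathcal Q=\{x\mid x+\mathcal Q\subseteq\mathcal P\}$. A *constrained zonotope* is a set
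$$\langle G,c,A,b\rangle=\{G\theta+c\mid\theta\in\mathbb B,\ A\theta=b\}.$$
The tuple is its *CG-Rep*, whose *size* is the number of columns of $G$ plus the number of rows of $A$. Without $A$ and $b$, it is a zonotope $\langle G,c\rangle$. All input data are rational.

**Lemma 1** (from [3], [4]). Linear maps preserve the size of a CG-Rep. Sizes add under Minkowski sums. Under intersection in $\mathbb R^n$ they add and increase by $n$. A subset of $[0,1]^N$ defined by $m$ linear equations or inequalities has a CG-Rep of size at most $N+2m$. These constructions take polynomial time.

Comparing support functions gives the usual cancellation law.

**Lemma 2.** If $\mathcal P$ is compact and convex and $x+\alpha\mathbb B\subseteq\mathcal P\oplus\alpha\mathbb B$, then $x\in\mathcal P$.

A graph is *$K_t$-minor-free* if deletions and edge contractions cannot produce the complete graph on $t$ nodes. An *elimination forest* of a graph is a rooted forest on its nodes such that every edge of the graph joins a node to one of its ancestors.

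**Lemma 3** (from [14]–[16]). For every $t$ and $\delta_0>0$ there are $N$ and $h$ with the following property. In a $K_t$-minor-free graph $\mathcal G$, one can find node sets $V_1,\dots,V_N$ such that

- each node lies in at most $\delta_0N$ of them, and
- each $\mathcal G-V_j$ has an elimination forest with at most $h$ levels.

The sets and forests are found in polynomial time, with an exponent depending only on $t$.

*Proof.* We recall the construction to show that $N$ is bounded. By [14], for every $a\ge2$ the nodes can be partitioned in polynomial time into $a$ parts, such that deleting any one part leaves treewidth at most $\tau=O_t(a)$. By [25], we can complete each remaining graph to a chordal graph with clique number at most $\tau+1$.

Fix $b\ge2$. We claim that such a chordal graph has a list of $b^\tau$ deletion sets, with each node in at most a fraction $\tau/b$ of them, and with forests of at most $b^\tau$ levels. This is trivial for $\tau=0$.

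For $\tau\ge1$, take breadth-first layers in each component. Each layer is chordal with clique number at most $\tau$, and each component of a layer has a clique as its neighborhood in the preceding layer [23]. Apply induction to the disjoint union of the layers. Extend each resulting set in $b$ ways, by adding all layers in one residue class modulo $b$. The surviving neighbors of a surviving component in the preceding layer lie on one root path. Attach the component's elimination tree below the deepest such neighbor, if there is one. This gives at most $(b-1)b^{\tau-1}$ levels and proves the claim.

Finally choose $a$, and then $b$, so that $1/a+\tau/b\le\delta_0$. ∎

The next lemma is the rounding technique of Shmoys and Tardos [22].

**Lemma 4.** Let items $c$ have weights $p_c\ge0$, and let $q_{cs}\ge0$ satisfy $\sum_sq_{cs}=1$. There is a random assignment that puts item $c$ in slot $s$ with probability $q_{cs}$, such that in every outcome:

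- the number of items in $s$ is the floor or ceiling of $\sum_cq_{cs}$;
- their total weight differs from $\sum_cp_cq_{cs}$ by at most $\max\{p_c\mid q_{cs}>0\}$.

*Proof.* Sort the items by decreasing weight. Consider the nonnegative matrices with unit row sums that vanish wherever $q$ does, and whose column prefix sums lie between the floors and ceilings of those of $q$. The constraints come from two laminar families, so this polytope is integral [26]. It contains $q$, which is therefore the mean of a random integral point. The weight bound follows by summation by parts over the support of column $s$. ∎

## III. Problem Description

Let $k$ count the remaining steps. Consider
$$x^+=A_kx+B_ku+w,\qquad u\in\mathbb B^q,\quad w\in\mathcal W_k=\langle E_k,c_k\rangle .\tag{1}$$
The safe sets are $\mathcal S_k=\{x\in\mathbb B^n\mid H_kx\le a_k\}$, where $H_k$ has no zero row. The target is $\mathcal S_0$. The BRSs with *margin* $\varepsilon\ge0$ are $\mathcal X_0^\varepsilon=\mathcal S_0$ and
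$$\mathcal X_k^\varepsilon=\{x\in\mathcal S_k\mid\exists u\in\mathbb B:\ A_kx+B_ku\in\mathcal X_{k-1}^\varepsilon\ominus(\mathcal W_k\oplus\varepsilon\mathbb B)\}.$$
Thus $\mathcal X_k^0$ is the exact BRS under unrestricted feedback. We seek small constrained zonotopes $\underline{\mathcal X}_k$ such that
$$\mathcal X_k^\varepsilon\subseteq\underline{\mathcal X}_k\subseteq\mathcal X_k^0.\tag{2}$$

**Assumption 1** (with parameters $d,L\ge1$). A graph $\mathcal G$ with $\nu$ nodes is given. Each state coordinate, input coordinate, column of $E_k$ and row of $H_k$ is owned by a node. For each $k$, a node owns at most $d$ objects of each kind. A decomposition
$$[A_k,B_k,E_k]=M_k+F_kQ_k$$
is given, such that:

- a) an entry of $M_k$ or $H_k$ is nonzero only if the owners of its row and column are equal or adjacent;
- b) $Q_k$ has at most $d$ rows, each of $\ell_1$-norm at most $1$;
- c) each row of $[M_k,F_k,c_k]$ has $\ell_1$-norm at most $L$.

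We assume no stability, invertibility or controllability, and the subsystems may all be different.

There are two challenges.

- C1) Even over a few steps, a hub makes the best input at one node depend on the disturbances at all other nodes.
- C2) Neither the size nor the required margin may accumulate with $k$.

Sec. IV treats C1), and Sec. V treats C2).

## IV. Under-approximating Nested Minkowski Differences

### A. Complexity Analysis

We first show that both a positive margin and a restriction on $\mathcal G$ are needed.

**Proposition 1.** Under Assumption 1 with $d=L=2$:

- a) deciding whether $0\in\mathcal X_2^0$ is coNP-hard when $\mathcal G$ is a star;
- b) on general graphs, it is NP-hard to distinguish $0\notin\mathcal X_2^0$ from $0\in\mathcal X_2^{1/100}$.

*Proof.* In both reductions $\mathcal S_2=\mathcal S_1=\mathbb B$. The first step sets $x_i=\xi_i/2$ for a disturbance $\xi\in\mathbb B$, and sets all other states to zero. The second step has $\mathcal W_1=\{0\}$.

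a) Take positive integers $a_i$ with sum $s$. Leaf $i$ owns $x_i,x_i',u_i,\xi_i$, and the center owns $y,u_0$. The second step is
$$x_i^+=\tfrac12\big(x_i-\tfrac{u_0}2-u_i\big),\quad x_i'^+=\tfrac12\big(\tfrac{u_0}2-x_i-u_i\big),\quad y^+=\tfrac1s\textstyle\sum_ia_iu_i .$$
The target requires $x_i,x_i'\le0$ and $y\le(s-1)/(2s)$. For a sign vector $\xi$, the best local inputs are $u_i=|\xi_i-u_0|/2$, so the least achievable $y^+$ is $(s-|a^\top\xi|)/(2s)$. Since $\mathcal X_1^0$ is convex, $0\in\mathcal X_2^0$ if and only if $a^\top\xi\ne0$ for every sign vector. This is the complement of PARTITION.

b) It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most $9/10$ of the clauses can be satisfied [24]. Give clause $j$ an input $u_j$. Give each of its literals, of value $\pm x_i$, a state with update $(\pm x_i-u_j)/2$. The target requires these states to be nonpositive. Let $x_i^+=0$, let $y^+$ be the mean of the $u_j$, and require $y\le0.45$ in the target.

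A satisfying assignment forces $y^+\ge1/2$, so $0\notin\mathcal X_2^0$. In the other case, consider the mean over the clauses of the largest literal value. By convexity it is at most $0.4$ on $\frac12\mathbb B$, and hence at most $0.41$ with margin $0.01$. Let $u_j$ exceed the largest literal value in clause $j$ by $0.02$. All target inequalities then hold with margin $0.01$. ∎

### B. Linear Games: Overview

A *linear game* has blocks of variables $z=(z^0,z^1,\dots,z^R)$, each ranging over a unit cube, and finitely many affine functions $\rho(z)$, called *rows*. The block $z^0$ is a parameter. The other blocks are chosen in order, each by a specified player who sees all earlier blocks. The controller minimizes, and the adversary maximizes, the payoff
$$\max\{0,\max_\rho\rho(z)\}.$$
Denote the value by $\operatorname{val}(z^0)$.

The game has *parameters $(d,L,R)$ on $\mathcal G$* if:

- each node owns at most $d$ rows and at most $d$ variables of each block;
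- each row involves only variables of its owner and of adjacent nodes;
- the coefficients of each row, including its constant, have $\ell_1$-norm at most $L$.

Partial maximization and partial minimization over a cube preserve convexity and Lipschitz bounds. Hence $\operatorname{val}$ is convex and $L$-Lipschitz in the $\ell_\infty$-norm. Given $\eta>0$, we construct a constrained zonotope $\mathcal D$ such that
$$\{z^0\in\mathbb B\mid\operatorname{val}(z^0)=0\}\subseteq\mathcal D\subseteq\{z^0\in\mathbb B\mid\operatorname{val}(z^0)\le\eta\}.\tag{3}$$

The construction has three steps.

- I) Reduce to graphs with shallow elimination forests.
- II) Show that the value on such a graph is nearly determined by one of boundedly many patterns.
- III) Describe the patterns of small value by linearly many linear constraints.

### C. Step I: Reduction to Shallow Trees

Take $V_1,\dots,V_N$ from Lemma 3. The $j$th *relaxed game* is obtained as follows. Delete the rows owned by $V_j$. In every other row, delete the terms in variables owned by $V_j$, and subtract the sum $\mu_j(\rho)$ of their absolute coefficients from the constant. The nodes of $V_j$ become isolated, and the parameters are preserved. Let $\operatorname{val}_j$ be the value of this game.

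**Proposition 2.** $\max_j\operatorname{val}_j\le\operatorname{val}\le\max_j\operatorname{val}_j+3L\delta_0$.

*Proof.* A relaxed row lies between $\rho-2\mu_j(\rho)$ and $\rho$. This gives the first inequality.

For the second, the controller runs optimal strategies for all $N$ relaxed games against the actual adversary, and plays the average of their moves. The resulting play $z$ is the average of the $N$ simulated plays $z^{(j)}$.

Fix a row $\rho$. If its owner is outside $V_j$, then $\rho(z^{(j)})\le\operatorname{val}_j+2\mu_j(\rho)$. Otherwise $\rho(z^{(j)})\le L$, and this case occurs for at most a fraction $\delta_0$ of the indices. The average of $\mu_j(\rho)$ is at most $L\delta_0$. Since $\rho$ is affine, averaging gives the bound. ∎

### D. Step II: Boundedly Many Patterns

Suppose now that the game has an elimination forest with at most $h$ levels. Add a root to obtain a tree, with depths $|v|\in\{0,\dots,h\}$. Add zero rows and dummy variables, so that each node owns exactly $d$ rows and $d$ variables per block. Dummy parameters are projected away at the end. Let $z_v$ collect the variables of $v$, and write $v'\succ v$ if $v'$ is a proper descendant of $v$.

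*Weights.* We first put the coefficients in a normal form. Let $J=(h+1)d$. Let $\mu_\rho(v)$ be the sum of the absolute coefficients of $\rho$ on the subtree of $v$. For a child $c$ of $v$, set
$$p_c=\frac1J\sum_\rho\frac{\mu_\rho(c)}{\mu_\rho(v)}.$$
The sum is over the at most $J$ rows that are owned by $v$ or its ancestors and have $\mu_\rho(v)>0$. The weights of the children of $v$ sum to at most $1$. Every row owned by $v$ or its ancestors satisfies $\mu_\rho(c)\le Jp_c\,\mu_\rho(v)$.

For $v'\succ v$, let $P(v,v')$ be the product of the weights on the path from $v$ to $v'$, excluding $v$. A row $\rho$ of $v$ then satisfies $\mu_\rho(v')\le\Lambda P(v,v')$, where $\Lambda=J^hL$. So the rows of $v$ can be written as
$$b_v+\sum_{v'\preceq v}\Phi_{v,|v'|}\,z_{v'}+\sum_{v'\succ v}P(v,v')\,\Psi_{v',|v|}\,z_{v'},\tag{4}$$
where each row of each $b_v$, $\Phi_{v,i}$ and $\Psi_{v,i}$ has $\ell_1$-norm at most $\Lambda$. Unused matrices are set to zero.

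*Letters.* Fix $\delta>0$ with $1/\delta$ an integer. In Steps II and III, $O(\delta)$ hides a constant that depends only on $h,d,L,R$. Round the entries of $b_v,\Phi_{v,i},\Psi_{v,i}$ toward zero to multiples of $\delta$, and restrict all variables to the grid $\delta\mathbb Z\cap[-1,1]$. At each depth, the numbers $P(v,\cdot)$ sum to at most $1$. Hence the value changes by $O(\delta)$.

When $r$ blocks remain to be chosen, the *letter* of $v$ records its rounded coefficients and its variables in blocks $0,\dots,R-r$. Letters belong to a finite alphabet $\Sigma_r$ that does not depend on $\nu$.

A *position* is any rooted tree of depth at most $h$, with letters in $\Sigma_r$ and nonnegative weights whose sum over the children of each node is at most $1$. A *move* appends grid values of the next block to every letter. Formula (4) defines the payoff of any position with $r=0$. Backward induction then defines the value of every position.

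A *$\delta$-adjustment* produces another position by changing the children's weights at each node by at most $\delta$ in $\ell_1$-norm. At distance $i$ below $v$, it changes $P(v,\cdot)$ by at most $i\delta$ in $\ell_1$-norm. Therefore
$$\text{a $\delta$-adjustment changes the value by at most }h^2\Lambda\delta.\tag{5}$$

*Patterns.* We define finite sets $\Pi_{r,i}$ for $r=0,\dots,R$ and, for each $r$, for $i=h,\dots,0$. Start with $\Pi_{r,h+1}=\emptyset$, $m_{-1,i}=1$ and $\ell_{-1,i}=0$. Set
$$m_{r,i}=\tfrac4\delta\,(|\Pi_{r,i+1}|+1)(\ell_{r-1,i}+1)\,m_{r-1,i}^2,\qquad\ell_{r,i}=(2m_{r,i}+1)\,|\Pi_{r,i+1}|.\tag{6}$$

Write $m=m_{r,i}$. A *pattern* in $\Pi_{r,i}$ consists of a letter in $\Sigma_r$ and a list of *slots*. A slot $s$ has a pattern $\sigma_s\in\Pi_{r,i+1}$, a weight $\omega_s\ge0$ that is a multiple of $1/m^2$, and a kind, either *single* or *cloud*. The slot weights sum to at most $1$. Each member of $\Pi_{r,i+1}$ occurs in at most $2m$ single slots and at most one cloud slot. So there are at most $\ell_{r,i}$ slots.

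A node at depth $i$ *realizes* this pattern if it has the stated letter and its children can be partitioned among the slots so that:

- the children in slot $s$ realize $\sigma_s$ and have total weight $\omega_s$;
- a single slot holds exactly one child;
- a cloud slot holds at least $m$ children, each of weight at most $1/m$.

A position realizes a pattern if its root does. Slots of weight zero matter, because a child that contributes nothing to an average can still violate a constraint.

**Lemma 5.** Every position realizes some pattern after a $\delta$-adjustment that only decreases weights.

*Proof.* Work upward from the leaves. At a node of depth $i$, group the children by the patterns already obtained for them. In each group, put the children of weight greater than $1/m$ in single slots. There are fewer than $m$ of these. Put the remaining children in one cloud if there are at least $m$ of them, and in single slots otherwise.

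Scale the weights in each slot down so that their sum is rounded down to a multiple of $1/m^2$. The total decrease is at most $\ell_{r,i}/m^2\le\delta$. A child's pattern does not depend on its own weight, so the earlier choices remain valid. ∎

The next lemma is the central step. It transfers a move between trees whose sizes may be very different.

**Lemma 6.** Let $r\ge1$, and let $v$ and $\tilde v$ realize the same pattern $\sigma\in\Pi_{r,i}$. Suppose that $v$ realizes $\sigma^+\in\Pi_{r-1,i}$ after a move and a decreasing $\delta$-adjustment on its subtree. Then $\tilde v$ realizes $\sigma^+$ after some move and some $2\delta$-adjustment on its subtree.

*Proof.* We use downward induction on $i$. Copy the move at $v$ to $\tilde v$. This settles the case $i=h$.

Put $m=m_{r,i}$, $m^+=m_{r-1,i}$ and $\ell^+=\ell_{r-1,i}$. Let $p$ and $p^+\le p$ be the weights of the children of $v$ before and after the adjustment. Let $I_{s,s^+}$ be the set of children of $v$ in slot $s$ of $\sigma$ and slot $s^+$ of $\sigma^+$. We split the children of $\tilde v$ in slot $s$ into parts $\tilde I_{s,s^+}$, and reweight them, so that:

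- a) $\min\{|\tilde I_{s,s^+}|,m^+\}=\min\{|I_{s,s^+}|,m^+\}$;
- b) the new weight of $\tilde I_{s,s^+}$ is $p^+(I_{s,s^+})$;
- c) if $s^+$ is a cloud, each new weight in $\tilde I_{s,s^+}$ is at most $1/m^+$.

If $s$ is single, give its child under $\tilde v$ the new slot and new weight of its child under $v$.

Suppose that $s$ is a cloud. Call a part *large* if $|I_{s,s^+}|\ge m^+$. In both trees the cloud has at least $m>\ell^+m^+$ members. So a large part exists, and we can begin by giving each part $\min\{|I_{s,s^+}|,m^+\}$ children. Call $p(I_{s,s^+})$ the *quota* of the part. Assign the remaining children one at a time to a large part whose weight is below its quota. If there is no such part, use any large part. This gives a).

The total weight equals the total quota, since both are $\omega_s$. Hence the total excess over the quotas equals the total deficit. We claim that both are at most $\ell^+m^+/m$.

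- If all large parts reach their quotas, only the other parts can have deficits, and each of their quotas is at most $m^+/m$.
- Otherwise the fallback rule was never used, and no part exceeds its quota by more than $m^+/m$.

Scale each part with an excess down to its quota. Add each deficit to one member of its part, which is nonempty by a). These changes total at most $2\ell^+m^+/m$. By (6), each weight is now at most $(1+\ell^+m^+)/m\le1/m^+$. Finally scale each part down from its quota to $p^+(I_{s,s^+})$. This gives b) and c).

There are at most $|\Pi_{r,i+1}|$ clouds. The total change at $\tilde v$ is therefore at most
$$\|p-p^+\|_1+2|\Pi_{r,i+1}|\,\ell^+m^+/m\le2\delta .$$

For each $\tilde c\in\tilde I_{s,s^+}$ choose some $c\in I_{s,s^+}$, which exists by a). Both originally realize $\sigma_s$. By induction, a move and a $2\delta$-adjustment on the subtree of $\tilde c$ make it realize $\sigma_{s^+}$. Put $\bigcup_s\tilde I_{s,s^+}$ in slot $s^+$. Since $m^+\ge2$, conditions a)–c) show that $\tilde v$ realizes $\sigma^+$. ∎

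**Proposition 3.** The values of two positions that realize the same pattern in $\Pi_{r,0}$ differ by at most $3rh^2\Lambda\delta$.

*Proof.* Let $r=0$. By induction from the leaves, the pattern of a node $v$ determines $\sum_{v'\succ v}P(v,v')\Psi_{v',i}z_{v'}$ for every $i$. By (4), the row values at $v$ are then determined by the sequence of patterns on its root path. Every slot is occupied, so the same sequences occur in both positions. The payoffs are equal.

Let $r\ge1$, and make any move in either position. By Lemmas 5 and 6, the other position has a move after which the two realize a common pattern, up to a $\delta$-adjustment of one and a $2\delta$-adjustment of the other. By (5) and induction, the values after these moves differ by at most $3rh^2\Lambda\delta$. The same bound therefore holds for the maxima, and for the minima, over all moves. ∎

### E. Step III: From Patterns to a CG-Rep

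Every $\sigma\in\Pi_{R,0}$ is realized by a tree of bounded size: fill each cloud $s$ with exactly $m$ children of weight $\omega_s/m$. Compute the value of this tree by exhaustive search. Call $\sigma$ *accepted* if that value is at most $\eta/2$.

An *address* of depth $i$ is a sequence $\pi=(\sigma,s_1,\dots,s_i)$. Here $\sigma$ is accepted, $s_1$ is a slot of $\sigma$, and each later entry is a slot of the preceding slot's pattern. An address ends in a pattern of $\Pi_{R,i}$. Let $z(\pi)$ be the parameter value recorded in that pattern's letter.

Introduce a variable $y_{v,\pi}\in[0,1]$ for each node $v$ and each address of depth $|v|$. Require $\sum_\sigma y_{\mathrm{root},\sigma}=1$. Set $y_{v,\pi}=0$ unless the rounded coefficients of $v$ agree with the last letter of $\pi$. For each pair $(v,\pi)$, let $m=m_{R,|v|}$, let $c$ range over the children of $v$, and let $s$ range over the slots of the last pattern of $\pi$. Impose
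$$
\begin{aligned}
&\textstyle\sum_sy_{c,\pi s}=y_{v,\pi}&&\text{for each }c,\\
&\textstyle\sum_cy_{c,\pi s}=y_{v,\pi}&&\text{for each single }s,\\
&\textstyle\sum_cy_{c,\pi s}\ge m\,y_{v,\pi}&&\text{for each cloud }s,\\
&\textstyle\omega_sy_{v,\pi}\le\sum_cp_cy_{c,\pi s}\le(\omega_s+m^{-2})\,y_{v,\pi}&&\text{for each cloud }s.
\end{aligned}\tag{7}
$$
Also set $y_{c,\pi s}=0$ if $s$ is single and $p_c\notin[\omega_s,\omega_s+m^{-2}]$, or if $s$ is a cloud and $p_c>1/m$.

Let $\mathcal D_0$ be the image of this polytope under the map $z_v^0=\sum_\pi y_{v,\pi}z(\pi)$. Define
$$\mathcal D=(\mathcal D_0\oplus\delta\mathbb B)\cap\mathbb B .$$
The number of addresses does not depend on $\nu$. By Lemma 1, $\mathcal D$ has a CG-Rep of size linear in $\nu$.

**Proposition 4.** If $\delta$ is small enough in terms of $h,d,L,R,\eta$, then $\mathcal D$ satisfies (3).

*Proof.* Suppose that $\operatorname{val}(z^0)=0$, and round $z^0$ to a grid point $\hat z$. The corresponding position has value $O(\delta)$. By (5) and Proposition 3, the pattern given by Lemma 5 is accepted when $\delta$ is small. The assignments to slots made in that lemma form a zero-one solution of all the constraints. Hence $\hat z\in\mathcal D_0$ and $z^0\in\mathcal D$.

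Conversely, let $y$ be feasible. We assign random addresses from the root downward. The root receives $\sigma$ with probability $y_{\mathrm{root},\sigma}$. If $v$ has received $\pi$, assign its children to slots by Lemma 4, with $q_{cs}=y_{c,\pi s}/y_{v,\pi}$. By induction, $v$ receives $\pi$ with probability $y_{v,\pi}$. Set $\hat z_v=z(\pi)$ for the address received. The mean of the random grid point $\hat z$ is then the image of $y$ in $\mathcal D_0$.

In every outcome, each single slot holds one child, of weight within $1/m^2$ of $\omega_s$. Each cloud holds at least $m$ children of weight at most $1/m$, with total weight within $2/m$ of $\omega_s$. Raise or lower the weights in each slot until their total is $\omega_s$. The cap $1/m$ can be kept in a cloud, because it has at least $m$ members and $\omega_s\le1$. At a node of depth $i$, the change is at most $4|\Pi_{R,i+1}|/m\le\delta$.

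So every outcome realizes an accepted pattern after a $\delta$-adjustment. By (5) and Proposition 3, $\operatorname{val}(\hat z)\le\eta/2+O(\delta)$. The value of the original, unrounded game is convex, so the same bound holds at the mean of $\hat z$, and hence on $\mathcal D_0$. Passing to $\mathcal D$ adds at most $L\delta$. ∎

We can now combine the three steps.

**Theorem 1.** For all $t,d,L,R$ and $\eta>0$ there is a constant $C$ with the following property. For every linear game with parameters $(d,L,R)$ on a $K_t$-minor-free graph with $\nu$ nodes, one can compute a constrained zonotope of size at most $C\nu$ that satisfies (3). The running time is $C$ times a polynomial in the input length, whose degree depends only on $t$.

*Proof.* Apply Lemma 3 with $\delta_0=\eta/(6L)$. Apply Proposition 4 to each relaxed game with tolerance $\eta/2$, and intersect the $N$ resulting sets. Proposition 2 gives (3), and Lemma 1 gives the size bound. ∎

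In particular, we obtain an approximation scheme for the operation studied in [1].

**Corollary 1.** Fix $t,L$ and $\varepsilon\in(0,1]$. Let $\mathcal{CZ}=\langle G,c,A,b\rangle$ and $\mathcal Z=\langle G',c'\rangle$. Suppose that the rows of $[G,G',c-c';A,0,b]$ have $\ell_1$-norm at most $L$. Suppose also that the bipartite graph of the nonzero entries of $[G,G';A,0]$ has $\nu$ nodes and is $K_t$-minor-free. Then one can compute in polynomial time a constrained zonotope $\mathcal D$ of size $O(\nu)$ with
$$\bigcap_{[e;e']\in\varepsilon\mathbb B}\big(\langle G,c+e,A,b+e'\rangle\ominus\mathcal Z\big)\subseteq\mathcal D\subseteq\mathcal{CZ}\ominus\mathcal Z .$$

*Proof.* Every $x\in\mathcal{CZ}\ominus\mathcal Z$ lies in $L\mathbb B$, so take $x/L$ as the parameter. The adversary chooses $\xi$ and $\bar e$, and then the controller chooses $\theta$. The rows are
$$\pm\big([x+G'\xi+c'-c;\ b]+\varepsilon\bar e-[G;A]\theta\big).$$
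The value is zero on the left-hand set. If the value is at most $\varepsilon$, Lemma 2 gives $[x+G'\xi+c'-c;b]\in[G;A]\mathbb B$ for every $\xi$. This says that $x\in\mathcal{CZ}\ominus\mathcal Z$. Apply Theorem 1 with $\eta=\varepsilon$. ∎

## V. Backward Reachable Set Computation

The constant in Theorem 1 depends on the number of rounds. We therefore apply it only to short time windows, and then average the resulting sets.

### A. Bounded Look-Ahead

For a margin $\alpha$, set $\mathcal X_{k,0}^\alpha=\mathcal S_k$ and $\mathcal X_{0,j}^\alpha=\mathcal S_0$. For $k,j\ge1$, define
$$\mathcal Z_{k,j}^\alpha=\{[x;u]\in\mathcal S_k\times\mathbb B\mid A_kx+B_ku+(\mathcal W_k\oplus\alpha\mathbb B)\subseteq\mathcal X_{k-1,j-1}^\alpha\},$$
and let $\mathcal X_{k,j}^\alpha=\operatorname{Proj}_x\mathcal Z_{k,j}^\alpha$. These sets enforce the constraints for the next $\min\{j,k\}$ steps. They shrink as $j$ or $\alpha$ grows, and $\mathcal X_{k,j}^\alpha=\mathcal X_k^\alpha$ for $j\ge k$.

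**Proposition 5.** Fix $t,d,L,j$ and $0\le\alpha<\beta\le1$. Under Assumption 1 with a $K_t$-minor-free graph, one can compute in polynomial time a constrained zonotope $\mathcal D$ of size $O(\nu)$ such that $\mathcal Z_{k,j}^\beta\subseteq\mathcal D\subseteq\mathcal Z_{k,j}^\alpha$.

*Proof.* We may assume $j\le k$. Write the inequalities of each safe set, including those of the cube, as $g^\top x\le a$ with $\|g\|_1=1$. Clipping $a$ to $[-2,2]$ does not change the set. Put $\gamma=(\beta-\alpha)/2$ and $\eta=\gamma/(L+2)^2$.

Define a game with parameter $[x^0;u^0]$. For $l=0,\dots,j-1$, the adversary chooses $\xi^l,e^l$, and then the controller chooses $y^l,x^{l+1},u^{l+1}$. Write $\zeta^l=[x^l;u^l;\xi^l]$, and omit the index $k-l$ from the system data. The rows are
$$\pm(y^l-Q\zeta^l),\qquad\pm\big(x^{l+1}-M\zeta^l-Fy^l-c-(\alpha+\gamma)e^l\big),\qquad g^\top x^{l+1}-a+\gamma .$$
The last family runs over the inequalities of $\mathcal S_{k-l-1}$.

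Give the variables $y^l$ and the first family of rows to a new node adjacent to all others. The enlarged graph is $K_{t+1}$-minor-free, and the game has parameters $(O(dj),L+4,2j)$. Let $\mathcal D$ be the set from Theorem 1, intersected with $\mathcal S_k\times\mathbb B$.

Suppose that $[x^0;u^0]\in\mathcal Z_{k,j}^\beta$. The controller makes the first two families of rows vanish. This gives $x^{l+1}+\gamma\mathbb B\subseteq\mathcal X_{k-l-1,j-l-1}^\beta$. So the third family is nonpositive, and while steps remain the controller can choose $u^{l+1}$ with $[x^{l+1};u^{l+1}]\in\mathcal Z_{k-l-1,j-l-1}^\beta$. The value is zero, which proves the first inclusion.

Now let $[x^0;u^0]\in\mathcal D$, so that the value is at most $\eta$. We use an optimal strategy of the game to control the system
$$\bar x^{l+1}=A\bar x^l+Bu^l+E\xi^l+c+\alpha\bar e^l,\qquad\bar x^0=x^0,\quad\xi^l,\bar e^l\in\mathbb B .$$
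After each step, give the strategy the actual $\xi^l$ and the vector $e^l$ defined by
$$(\alpha+\gamma)e^l=\alpha\bar e^l-A(x^l-\bar x^l).$$

We claim that $\|x^l-\bar x^l\|_\infty\le(L+1)\eta$ for all $l$. If this holds at step $l$, then $e^l\in\mathbb B$, because $L(L+1)\eta\le\gamma$. The choice of $e^l$ cancels the previous error. Thus $x^{l+1}-\bar x^{l+1}$ is the residual of the second family plus $F$ times the residual of the first. This proves the claim.

It follows that $g^\top\bar x^{l+1}\le a-\gamma+(L+2)\eta\le a$. We have a causal controller that meets all constraints in the window under margin $\alpha$. By backward induction, $[x^0;u^0]\in\mathcal Z_{k,j}^\alpha$. ∎

### B. Arbitrary Horizons

**Algorithm 1.** Set $T=\lceil4/\varepsilon\rceil$, $\varepsilon_j=\frac\varepsilon2(1+j/T)$ and $\underline{\mathcal X}_0=\mathcal S_0$. For $k=1,2,\dots$:

1. If $\underline{\mathcal X}_{k-1}$ is empty, set $\underline{\mathcal Z}_k=\emptyset$ and $\underline{\mathcal X}_k=\emptyset$, and go to the next $k$.
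2. For $j=1,\dots,T$, use Proposition 5 to compute $\mathcal D_{k,j}$ with $\mathcal Z_{k,j}^{\varepsilon_j}\subseteq\mathcal D_{k,j}\subseteq\mathcal Z_{k,j}^{\varepsilon_{j-1}}$.
3. Set $\underline{\mathcal Z}_k=\frac1T(\mathcal D_{k,1}\oplus\dots\oplus\mathcal D_{k,T})$ and $\underline{\mathcal X}_k=\operatorname{Proj}_x\underline{\mathcal Z}_k$.

The following is the main result of the paper.

**Theorem 2.** For all $t,d,L$ and $\varepsilon\in(0,1]$ there is a constant $C$ with the following property. Let system (1) satisfy Assumption 1 with a $K_t$-minor-free graph. Then, for every $k\ge1$:

- i) $\mathcal X_k^\varepsilon\subseteq\underline{\mathcal X}_k\subseteq\mathcal X_k^0$;
- ii) every $[x;u]\in\underline{\mathcal Z}_k$ satisfies $x\in\mathcal S_k$, $u\in\mathbb B$ and $A_kx+B_ku+\mathcal W_k\subseteq\underline{\mathcal X}_{k-1}$;
- iii) $\underline{\mathcal Z}_k$ and $\underline{\mathcal X}_k$ have CG-Reps of size at most $C\nu$.

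Each iteration takes time $C$ times a polynomial in the largest encoding length of one step's data. The degree of this polynomial depends only on $t$.

*Proof.* Statement iii) and the time bound follow from Theorem 1, Proposition 5 and Lemma 1. Each window uses only boundedly many steps of the system data, and the emptiness test is a linear program.

Let $\mathcal Y_{k,j}=\operatorname{Proj}_x\mathcal D_{k,j}$, with $\mathcal Y_{k,0}=\mathcal S_k$ and $\mathcal Y_{0,j}=\mathcal S_0$. Then $\mathcal X_{k,j}^{\varepsilon_j}\subseteq\mathcal Y_{k,j}\subseteq\mathbb B$.

For ii), write $[x;u]$ as the average of points $[x_j;u_j]\in\mathcal D_{k,j}$. By convexity, $[x;u]\in\mathcal S_k\times\mathbb B$. For $w\in\mathcal W_k$ and each $j$,
$$A_kx_j+B_ku_j+w+\tfrac\varepsilon2\mathbb B\subseteq\mathcal X_{k-1,j-1}^{\varepsilon_{j-1}}\subseteq\mathcal Y_{k-1,j-1}.$$
Averaging shows that $x^+=A_kx+B_ku+w$ satisfies
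$$x^++\tfrac\varepsilon2\mathbb B\subseteq\tfrac1T(\mathcal Y_{k-1,0}\oplus\dots\oplus\mathcal Y_{k-1,T-1}).\tag{8}$$

Since $\underline{\mathcal Z}_k$ is nonempty, so is
$$\underline{\mathcal X}_{k-1}=\tfrac1T(\mathcal Y_{k-1,1}\oplus\dots\oplus\mathcal Y_{k-1,T}).$$
In particular $\mathcal Y_{k-1,T}$ is nonempty, so $\mathcal Y_{k-1,0}\subseteq\mathcal Y_{k-1,T}\oplus2\mathbb B$. The right side of (8) therefore lies in $\underline{\mathcal X}_{k-1}\oplus\frac2T\mathbb B$. As $2/T\le\varepsilon/2$, Lemma 2 gives $x^+\in\underline{\mathcal X}_{k-1}$.

We prove i) by induction on $k$. The right inclusion follows from ii). If $\underline{\mathcal X}_{k-1}$ is empty, then so are $\mathcal X_{k-1}^\varepsilon$ and $\mathcal X_k^\varepsilon$. Otherwise $\mathcal Z_{k,k}^\varepsilon$ lies in every $\mathcal D_{k,j}$, and hence in their average. Projection gives the left inclusion. ∎

By ii), a safe input at $x\in\underline{\mathcal X}_k$ is any $u$ with $[x;u]\in\underline{\mathcal Z}_k$. Finding one is a linear program with $O(\nu)$ variables and constraints.

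**Corollary 2.** Assume P ≠ NP, and fix a minor-closed class of graphs. The following are equivalent.

- a) For all fixed $d,L$ and $\varepsilon\in(0,1]$, constrained zonotopes satisfying (2) can be computed in polynomial time for the systems that satisfy Assumption 1 on graphs of the class.
- b) The class does not contain all graphs.

*Proof.* Under b), the class excludes some $K_t$ as a minor, and Theorem 2 applies. If b) fails, then a) would solve the problem in Proposition 1 b), since membership in a constrained zonotope is a linear program. ∎

**Remark 1** (invariant sets). Suppose that the data are time-invariant and the target equals the safe set. Then $\mathcal X_{k,j}^\alpha$ does not depend on $k$ for $k\ge j$. The proof of ii) shows that $\frac1T(\mathcal Y_{T,1}\oplus\dots\oplus\mathcal Y_{T,T})$ is robustly controlled invariant. It has size $O(\nu)$ and contains every safe set that is controlled invariant under $\mathcal W\oplus\varepsilon\mathbb B$.

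**Remark 2** (nonlinear dynamics). Let $x^+=f_k(x,u)+w$, where $\|f_k(x,u)-A_kx-B_ku\|_\infty\le\lambda\le1$ on $\mathcal S_k\times\mathbb B$ and the linear part satisfies the hypotheses of Theorem 2. As in [1], absorb the error by using $\mathcal W_k\oplus\lambda\mathbb B$. The output then lies between the nonlinear BRSs with margins $\varepsilon+2\lambda$ and $0$. Our method does not reduce the loss $2\lambda$.

## VI. Examples

**Example 1.** Consider thermal zones whose adjacency graph is planar. Each zone has its own temperature bounds, heater and disturbance, and a corridor may border any number of zones. Add a shared air handler, a common weather disturbance, and a constrained state that records the average heating power. One extra node can own all three, and the resulting graph is $K_6$-minor-free. Theorem 2 applies whenever the normalized row sums are bounded.

**Example 2.** This example shows why latent variables are needed. Take a star with $N$ leaves and one step, with $\mathcal W_1=\{0\}$, $\mathcal S_1=\mathbb B$ and
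$$x_i^+=\tfrac12(x_i-u_i),\qquad x_i'^+=\tfrac12(-x_i-u_i),\qquad y^+=\tfrac1N\textstyle\sum_iu_i .$$
The target requires $x_i,x_i'\le0$ and $y\le7/16$. Let $\varepsilon=1/48$, and consider initial states with $x'=0$ and $y=0$.

Membership in $\mathcal X_1^0$ forces $u_i\ge|x_i|$, and hence $\|x\|_1\le7N/16$. On the other hand, the inputs $u_i=|x_i|+2\varepsilon$ show that $\mathcal X_1^\varepsilon$ contains every $x\in\frac12\mathbb B$ with $\|x\|_1\le3N/8$.

By greedy selection and Hoeffding's inequality, $\{\pm\frac12\}^N$ contains at least $e^{N/8}$ points that pairwise differ in at least $N/4$ coordinates. None of them lies in $\mathcal X_1^0$, but the midpoint of any two lies in $\mathcal X_1^\varepsilon$. A halfspace containing $\mathcal X_1^\varepsilon$ therefore excludes at most one of them. So every halfspace representation of a set satisfying (2) has at least $e^{N/8}$ inequalities.

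Moreover, on any set of at most $3N/4$ leaves, the infeasible point $x=(\frac12,\dots,\frac12)$ agrees with a point of $\mathcal X_1^\varepsilon$. Thus (2) cannot be met by any family of state constraints, linear or not, each involving at most $3N/4$ leaves.

## VII. Conclusion & Future Work

For normalized linear networks of bounded-size subsystems on graphs excluding a fixed minor, constrained zonotopes of linear size approximate the closed-loop BRS to any fixed margin, for every horizon. Unless P = NP, this identifies all minor-closed classes that admit a polynomial-time scheme.

The main limitation is the constant. The recursion (6) produces a tower of exponentials whose height grows with $1/\varepsilon$. We do not know whether an elementary bound is possible, even on trees. The proof also uses convexity when it averages strategies, patterns and time windows, so it does not cover the nonconvex safe sets considered in [1].

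## References

[1] L. Yang, H. Zhang, J.-B. Jeannin and N. Ozay, "Efficient backward reachability using the Minkowski difference of constrained zonotopes," *IEEE Trans. Comput.-Aided Design*, 2022; arXiv:2207.04272.

[2] D. Bertsekas and I. Rhodes, "On the minimax reachability of target sets and target tubes," *Automatica*, 1971.

[3] J. Scott, D. Raimondo, G. Marseglia and R. Braatz, "Constrained zonotopes: A new tool for set-based estimation and fault detection," *Automatica*, 2016.

[4] V. Raghuraman and J. Koeln, "Set operations and order reductions for constrained zonotopes," *Automatica*, 2022.

[5] A. Vinod, A. Weiss and S. Di Cairano, "Projection-free computation of robust controllable sets with constrained zonotopes," arXiv:2403.13730.

[6] M. Wetzlinger and M. Althoff, "Backward reachability analysis of perturbed continuous-time linear systems using set propagation," arXiv:2310.19083.

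[7] A. Kulmburg, L. Schäfer and M. Althoff, "Approximability of the containment problem for zonotopes and ellipsotopes," arXiv:2404.11185.

[8] F. Eisenbrand, T. Rothvoss, M. Russo and R. Skorupinski, "Optimal zonotope containment via adaptive Gaussian sampling," arXiv:2605.04183.

[9] P. Nilsson and N. Ozay, "Synthesis of separable controlled invariant sets for modular local control design," arXiv:1510.02990.

[10] K. Ghasemi, S. Sadraddini and C. Belta, "Compositional synthesis of decentralized robust set-invariance controllers for large-scale linear systems," arXiv:1909.06425.

[11] D. Liuzza, P. Falcone, M. Tipaldi and L. Glielmo, "On the distributed backward reachability problem for large scale systems," arXiv:2109.04856.

[12] B. Decardi-Nelson and J. Liu, "Computing control invariant sets of nonlinear systems: Decomposition and distributed computing," arXiv:2205.05622.

[13] B. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, 1994.

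[14] E. Demaine, M. Hajiaghayi and K. Kawarabayashi, "Algorithmic graph minor theory: Decomposition, approximation, and coloring," *FOCS*, 2005.

[15] M. DeVos, G. Ding, B. Oporowski, D. Sanders, B. Reed, P. Seymour and D. Vertigan, "Excluding any graph as a minor allows a low tree-width 2-coloring," *J. Combin. Theory B*, 2004.

[16] Z. Dvořák and J.-S. Sereni, "On fractional fragility rates of graph classes," *Electron. J. Combin.*, 2020.

[17] M. Romero, M. Wrochna and S. Živný, "Treewidth-pliability and PTAS for Max-CSPs," *SODA*, 2021; arXiv:1911.03204.

[18] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM J. Optim.*, 2018.

[19] J. Gajarský and P. Hliněný, "Kernelizing MSO properties of trees of fixed height, and some consequences," *Log. Methods Comput. Sci.*, 2015.

[20] J. Dreier, R. Ganian and T. Hamm, "Approximate evaluation of quantitative second order queries," preprint, 2023.

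[21] P. Kolman, M. Koutecký and H. R. Tiwary, "Extension complexity, MSO logic, and treewidth," *SWAT*, 2016.

[22] D. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, 1993.

[23] A. Kündgen and M. Pelsmajer, "Nonrepetitive colorings of graphs of bounded tree-width," *Discrete Math.*, 2008.

[24] J. Håstad, "Some optimal inapproximability results," *J. ACM*, 2001.

[25] H. Bodlaender, "A linear-time algorithm for finding tree-decompositions of small treewidth," *SIAM J. Comput.*, 1996.

[26] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003, Ch. 41.
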